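# Transmission Eigenvalue Density and Moments in Chaotic Cavities with Arbitrary Direct Processes: the Unitary Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity without time-reversal symmetry ($\beta=2$) whose scattering matrix follows the Poisson kernel with an arbitrary mean $\bar S$, $\|\bar S\|<1$. This allows for tunnel barriers, direct paths between the leads, and additional leads. For any finite channel numbers we express the integrated density of transmission eigenvalues as a single integral of an explicit algebraic function. One more integration gives the moments of every real order $m>-|N_1-N_2|-1$, which Vivo and Vivo obtained for two leads and $\bar S=0$. Moments of positive integer order are elementary: for generic $\bar S$ they consist of rational terms and logarithms of the eigenvalues of $1-\bar S^\dagger\bar S$. If there are barriers but no direct paths between the leads, the density is itself algebraic.

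## 1. Introduction

Phase-coherent transport through a chaotic cavity is described by a random unitary scattering matrix $S$ [1]. Throughout this paper time-reversal symmetry is broken. Of the $n$ open channels, $N_1\ge1$ belong to the first lead and $N_2\ge 1$ to the second. The other $N_0=n-N_1-N_2\ge0$ model further leads or absorption.

Let $\Pi_1,\Pi_2$ project on the two leads, and put $N=\min(N_1,N_2)$ and $\mu=|N_1-N_2|$. The transmission eigenvalues $\lambda_1,\dots,\lambda_N$ are the squared singular values of the $N_2\times N_1$ block $t=\Pi_2S\Pi_1$. Writing $\rho$ for their average density, we study
$$
\mathcal N(\lambda)=\int_\lambda^1\rho(x)\,dx,\qquad M_m=\Big\langle\sum_{i=1}^N\lambda_i^m\Big\rangle. \tag{1}
$$
For $N_0=0$, the mean conductance is $M_1$ and the mean shot noise is $M_1-M_2$.

With ideal contacts $S$ is Haar distributed, and the $\lambda_i$ form the Jacobi ensemble [2], with joint density proportional to
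$$
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{\mu}(1-\lambda_i)^{N_0}. \tag{2}
$$
From this, Vivo and Vivo [3] derived, for $N_0=0$ and real $m>-\mu-1$,
$$
M_m=\sum_{j=0}^{N-1}(2j+\mu+1)\sum_{k,l=0}^j\frac{c_{jk}c_{jl}}{\mu+m+k+l+1},\qquad c_{jk}=(-1)^k\binom jk\binom{j+\mu+k}{\mu+k}. \tag{3}
$$

Barriers and short trajectories produce a nonzero mean $\bar S=\langle S\rangle$. The density of $S$ with respect to Haar measure is then the Poisson kernel [4]
$$
P(S)=\frac{\det(1-\bar S^\dagger\bar S)^n}{|\det(1-\bar S^\dagger S)|^{2n}},\qquad \|\bar S\|<1. \tag{4}
$$
Since $P$ is bounded above and away from zero, $\rho$ lies between two positive multiples of the ideal density. Hence $\rho$ is bounded, and $M_m$ is finite exactly when $m>-\mu-1$. The Jacobi structure, however, is lost.

The available results are as follows (see [5] for a recent review).

1. For $\bar S=0$, formula (3) has been simplified and extended to $\beta=1,4$ [6].
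2. For one ideal lead and one lead with barriers, Vidal and Kanzieper [7] found the joint density and the correlation functions. Jarosz, Vidal and Kanzieper [8] extended the joint density to $\beta=1,4$. Moments were expanded for weak barriers in [9].
3. With barriers in both leads, exact distributions are available for $N_1=N_2=1$ [10, 11]. For more channels there are large-$n$ expansions [12] and semiclassical series [13].
4. With direct paths between the leads, the cases of one and two channels per lead were studied by integrating (4) over the angles of $S$, partly numerically [14]. Quadratic averages of $S$, and hence $M_1$, follow from sigma-model results [15].

To our knowledge, no exact evaluation of $\rho$ or $M_m$ for general $\bar S$, $m$ and channel numbers has been published. We prove three results.

- For every $\bar S$ with $\|\bar S\|<1$, we write $\mathcal N$ as a single integral of an explicit algebraic function. This gives $M_m$ in the whole range $m>-\mu-1$ (Theorem 1, Section 2).
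- For positive integer $m$, we show that all integrations are elementary (Theorem 2, Section 3).
- For diagonal $\bar S$, we evaluate $\mathcal N$ as a finite sum of residues (Theorem 3, Section 4).

The idea of averaging a ratio of determinants, with a Gaussian integral for the denominator, comes from the supersymmetry method [15, 16]. In place of anticommuting variables we use an average of the type introduced by Marcus, Spielman and Srivastava [17]. The main new step is to replace the resolvent by a rational function with the same residues and a simple average.

## 2. An exact expression for the density and the moments

**Reduction to Haar matrices.** Fix $\epsilon>0$ and set
$$
A=\Pi_1-\frac{1+\epsilon}2,\qquad B=\Pi_2-\frac{1+\epsilon}2. \tag{5}
$$
The matrix $\Pi_1+S^\dagger\Pi_2S$ has the same nonzero spectrum as the Gram matrix $\begin{pmatrix}1&t^\dagger\\ t&1\end{pmatrix}$. Therefore $A+S^\dagger BS$ has the eigenvalues
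$$
\pm\sqrt{\lambda_i}-\epsilon,\qquad -\epsilon\ \ (\mu\text{ times}),\qquad -1-\epsilon\ \ (N_0\text{ times}). \tag{6}
$$

Let $\alpha=(1-\bar S^\dagger\bar S)^{1/2}$ and $\delta=(1-\bar S\bar S^\dagger)^{1/2}$. It is classical [4] that if $U$ is Haar distributed in $U(n)$, then
$$
S=\delta^{-1}(\bar S+U)(1+\bar S^\dagger U)^{-1}\alpha
$$
has the law (4). Write $U=U_2U_1^{-1}$ with independent Haar matrices $U_1,U_2$. Using $n\times n$ blocks, put $J=\operatorname{diag}(1,-1)$ and
$$
V=\begin{pmatrix}U_1\\U_2\end{pmatrix},\qquad G=\begin{pmatrix}1&\bar S^\dagger\\ \bar S&1\end{pmatrix}\operatorname{diag}(\alpha,\delta)^{-1},\qquad H=G^\dagger\operatorname{diag}(A,B)\,G. \tag{7}
$$
Then $G^\dagger JG=J$. Since $\bar S\alpha=\delta\bar S$, the two blocks of $GV$ are $Y=\alpha^{-1}(U_1+\bar S^\dagger U_2)$ and $SY$. Thus
$$
X:=V^\dagger HV=Y^\dagger(A+S^\dagger BS)Y. \tag{8}
$$
Both $Y$ and $Y^{-1}$ are bounded uniformly in $U_1,U_2$. By (6) and Sylvester's law of inertia, $\mathcal N(\epsilon^2)=\langle n_+(X)\rangle$ for $\epsilon<1$, where $n_+$ counts positive eigenvalues.

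**A substitute for the resolvent.** For any $n\times n$ matrix $X$, let $\chi(y)=\det(y-X)$ and define
$$
I(y,z)=\frac{1-\chi(y)/\chi(z)}{z-y},\qquad F(y,z)=(-\partial_z)^nI=\sum_{j=0}^{n-1}F_j(z)y^j,
$$
$$
q_X(z)=\sum_{j=0}^{n-1}\frac{j!}{(n+j)!}\,z^{n+j}F_j(z). \tag{9}
$$
One has $q_X(z)=n/z$ for $X=0$, and $q_{X/c}(z)=c\,q_X(cz)$. Consequently
$$
q_X(z)=z^{-1}q_{X/z}(1)=n/z+O(z^{-2})\qquad(z\to\infty), \tag{10}
$$
uniformly for bounded $X$.

**Lemma 1.** *Let $X$ be Hermitian with eigenvalues $x_1,\dots,x_n$. The constants $C_n,C_n'$ below depend only on $n$.*

*(i) If $\kappa=\min_i|x_i|>0$, then*
$$
n_+(X)=\frac n2-\frac1\pi\int_0^\infty\operatorname{Re}q_X(i\eta)\,d\eta,\qquad |q_X(i\eta)|\le\frac{C_n}{\max(|\eta|,\kappa)}. \tag{11}
$$

*(ii) If $X<0$, then*
$$
\log\det(-X)=C_n'-\int_0^\infty\Big(q_X(z)-\frac n{1+z}\Big)dz. \tag{12}
$$

*(iii) Let $e$ be a uniformly distributed unit vector in $\mathbb C^n$, and write*
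$$
\psi(y)=\chi'(y)+n\,e^\dagger\operatorname{adj}(y-X)e=\sum_{j=0}^{n-1}\psi_jy^j,
$$
*where $\operatorname{adj}$ denotes the adjugate. For $z$ outside the convex hull of the spectrum,*
$$
q_X(z)=\frac{(2n-1)!}{(n-1)!}\sum_{j=0}^{n-1}\frac{(j+1)!}{(n+j+1)!}\,z^{n+j}\;\mathbb E_e\frac{\psi_j}{(z-e^\dagger Xe)^{2n}}. \tag{13}
$$

*Proof.* By continuity we may take the $x_i$ distinct. Let $\ell_i(y)=\sum_j\ell_{ij}y^j$ be the Lagrange polynomials for these nodes. They satisfy $\sum_j\ell_{ij}x_i^j=1$, and $\sum_i\ell_{ij}x_i^k=\delta_{jk}$ for $0\le k<n$. Interpolation in $y$ gives $I=\sum_i\ell_i(y)/(z-x_i)$, so
$$
q_X(z)=\sum_{i,j}\ell_{ij}f_j(z,x_i),\qquad f_j(z,x)=\binom{n+j}{j}^{-1}\frac{z^{n+j}}{(z-x)^{n+1}}.
$$

(i) The residue of $f_j$ at $z=x$ is $x^j$. Hence $q_X$ has residue $1$ at each $x_i$. Integrating around the right half-plane, and using (10) and $q_X(\bar z)=\overline{q_X(z)}$, gives the identity in (11).

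For the bound, put $R=\max(|\eta|,\kappa)$ and use the telescoping sum
$$
I(y,z)=\sum_i\frac1{z-x_i}\prod_{k<i}\frac{y-x_k}{z-x_k}.
$$
If $|y|\le R$ and $|z-i\eta|\le R/2$, then $|z-x_k|\ge\frac12\max(R,|x_k|)$, so $|I|\le 4^n/R$. Cauchy's estimates give $F_j(i\eta)=O(R^{-n-j-1})$, which proves the bound.

(ii) For $x<0$, rescaling $z$ by $|x|$ shows that, as $\Lambda\to\infty$,
$$
\int_0^\Lambda f_j(z,x)\,dz=x^j\Big(\log\frac{\Lambda}{|x|}+c_j\Big)+(\text{a polynomial in }x\text{ of degree}<j)+o(1).
$$
Here $c_j$ depends only on $j$ and $n$. The polynomial vanishes on summation against $\ell_{ij}$. What remains is $n\log\Lambda-\log\det(-X)+\sum_jc_j+o(1)$, which gives (12).

(iii) Put $h=e^\dagger Xe$. A Gaussian integral in polar coordinates gives $\mathbb E_e(z-h)^{-n}=1/\chi(z)$ for large real $z$, and analytic continuation extends this to the stated range. Differentiating in $z$ and in the $x_i$, we obtain
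$$
n\,\mathbb E_e\frac{\psi(y)}{(z-h)^{n+1}}=\frac{\chi'(y)\chi'(z)}{\chi(z)^2}+n\frac{\chi(y)}{\chi(z)}\sum_i\frac1{(y-x_i)(z-x_i)}.
$$
In terms of $Z=\chi(y)/\chi(z)=1-(z-y)I$, the right side is
$$
-Z_{yz}+n\frac{Z_y+Z_z}{z-y}=(1-n)I_y-(n+1)I_z+(z-y)I_{yz}.
$$
Apply $(-\partial_z)^{n-1}$. The terms containing $\partial_z^{n-1}I_y$ cancel, leaving
$$
\frac{(2n-1)!}{(n-1)!}\,\mathbb E_e\frac{\psi(y)}{(z-h)^{2n}}=(n+1)F+(y-z)\partial_yF.
$$
The coefficient of $y^j$ on the right is $(n+j+1)F_j-(j+1)zF_{j+1}$, with $F_n=0$. In the sum (13), $z^{n+j}F_j$ therefore has coefficient $[(j+1)!-j\cdot j!]/(n+j)!=j!/(n+j)!$, as in (9). ∎

**The average.** Let $L(u,v)$ be a $2n\times2n$ matrix depending affinely on $u,v$. Write
$$
\Xi=\partial_uL-\partial_vL,\qquad \operatorname{adj}L(u,v)=\sum_{k,l}L_{kl}u^kv^l,
$$
and define
$$
K(z)=\sum_{k+l\ge n}(k+l+1-n)\frac{k!\,l!}{(k+l+1)!}\,L_{kl}\,z^{k+l}, \tag{14}
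$$
$$
\Phi(u,v)=\frac{\operatorname{tr}\big[\Xi\,K(u+v)\,\Xi\,L(u,v)^{-1}\big]}{\det L(u,v)}, \tag{15}
$$
$$
q(z)=\frac z{4\pi}\int_{-\infty}^{\infty}\Phi\Big(z\frac{1+i\tau}2,\,z\frac{1-i\tau}2\Big)\,d\tau. \tag{16}
$$
The function $\Phi$ is rational. Hence $q$ is a finite sum of residues, and is algebraic in $z$. Multiplying $L$ on either side by a constant invertible matrix leaves $\Phi$ unchanged.

**Lemma 2.** *Let $H$ be any Hermitian $2n\times2n$ matrix, $X=V^\dagger HV$, and $L=\operatorname{diag}(u,v)-H$. Suppose that $z\ne0$ is imaginary, or that $z>0$ and $H<0$. Then $\langle q_X(z)\rangle=q(z)$.*

*Proof.* Here $\Xi=J$. The law of $X$ is invariant under unitary conjugation, so in averaging (13) we may fix $e$ to be the first basis vector. Then $\xi=Ve=(\xi_1,\xi_2)$ is a pair of independent uniform unit vectors, and $h=\xi^\dagger H\xi$. In Appendix A we prove that
$$
\mathbb E[\psi_j\mid\xi]=\sum_{k+l=n+j}\frac{k!\,l!}{(n-1)!\,j!}\;\xi^\dagger JL_{kl}J\xi. \tag{17}
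$$
Substituting this in (13) gives
$$
\langle q_X(z)\rangle=\frac{(2n-1)!}{((n-1)!)^2}\,\mathbb E\frac{\xi^\dagger C\xi}{(z-h)^{2n}},\qquad C=JK(z)J. \tag{18}
$$

On the contour in (16) we have $L=zW$, where $W=\frac12+\frac{i\tau}2J-H/z$ has Hermitian part at least $\frac12$. Thus
$$
\frac{\operatorname{tr}(CW^{-1})}{\det W}=\pi^{-2n}\int_{\mathbb C^{2n}}\phi^\dagger C\phi\;e^{-\phi^\dagger W\phi}\,d\phi.
$$
Put $\phi=(\sqrt{r_1}\,\xi_1,\sqrt{r_2}\,\xi_2)$, so that the radial measures are $r_i^{n-1}dr_i/(n-1)!$. The variable $\tau$ enters only through $e^{-i\tau(r_1-r_2)/2}$. The integral is therefore the Fourier transform of a continuous integrable function of $r_1-r_2$, and the left side shows that this transform is integrable. Fourier inversion at $r_1=r_2$ yields
$$
\frac1{4\pi}\int_{-\infty}^\infty\frac{\operatorname{tr}(CW^{-1})}{\det W}\,d\tau=\frac1{((n-1)!)^2}\int_0^\infty r^{2n-1}\,\mathbb E\big[\xi^\dagger C\xi\,e^{-r(1-h/z)}\big]dr.
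$$
After multiplication by $z^{-2n}$, the left side is $q(z)$ and the right side is (18). ∎

We now return to the matrix $H$ of (7). From $G^\dagger JG=J$ we get
$$
\operatorname{diag}(u,v)-H=G^\dagger L_\epsilon(u,v)\operatorname{diag}(\alpha,\delta)^{-1},
$$
where
$$
L_\epsilon(u,v)=\begin{pmatrix}u-A&-(v+A)\bar S^\dagger\\-(u+B)\bar S&v-B\end{pmatrix},\qquad \Xi=\begin{pmatrix}1&\bar S^\dagger\\-\bar S&-1\end{pmatrix}. \tag{19}
$$
We may therefore compute $\Phi$ from $L_\epsilon$.

It remains to justify averaging (11). By (6) and (8), $\kappa$ is at least a positive constant times $\min(\epsilon,\min_i|\sqrt{\lambda_i}-\epsilon|)$. Since $\rho$ is bounded, $\langle|\log\kappa|\rangle<\infty$. By (10) and (11),
$$
\int_0^\infty|\operatorname{Re}q_X(i\eta)|\,d\eta=O(1+|\log\kappa|),
$$
so Fubini's theorem applies. The moments then follow from $\lambda_i^m=1-m\int_{\lambda_i}^1\lambda^{m-1}d\lambda$ and Tonelli's theorem. We have proved the following.

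**Theorem 1.** *Let $S$ have the law (4), with any $\|\bar S\|<1$ and any $n\ge N_1+N_2$. Let $q_\epsilon$ be the function (14)–(16) built from (5) and (19). For $0<\lambda<1$,*
$$
\mathcal N(\lambda)=\frac n2-\frac1\pi\int_0^\infty\operatorname{Re}q_{\sqrt\lambda}(i\eta)\,d\eta,\qquad \rho=-\mathcal N'. \tag{20}
$$
*For every real $m>-\mu-1$, that is, whenever $M_m$ is finite,*
$$
M_m=N-m\int_0^1\lambda^{m-1}\Big[N-\frac n2+\frac1\pi\int_0^\infty\operatorname{Re}q_{\sqrt\lambda}(i\eta)\,d\eta\Big]d\lambda. \tag{21}
$$

The number of integrations does not depend on the channel numbers, whereas (4) is a density in $n^2$ variables. The setting of (3) is the special case $\bar S=0$, $N_0=0$.

## 3. Elementary evaluation of the integer moments

Let $\Gamma_1,\dots,\Gamma_n\in(0,1]$ be the eigenvalues of $1-\bar S^\dagger\bar S$, and put $g_c=2/\Gamma_c-1$. From now on we use the variables $z=u+v$ and $w=u-v$.

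For $\epsilon>1$ we have $H<0$, so Lemma 2 applies at $z>0$. Set $x=1/\epsilon$ and expand
$$
\epsilon\,q_\epsilon(\epsilon z)=\langle q_{X/\epsilon}(z)\rangle=\sum_{k\ge0}q^{(k)}(z)\,x^k. \tag{22}
$$
By (6) and (8),
$$
\log\det(-X/\epsilon)=\log\det(Y^\dagger Y)+N_0\log(1+x)+\sum_i\log(1-x^2\lambda_i).
$$
The mean of the coefficient of $x^{2m}$ is $-(M_m+N_0/2)/m$.

The matrix $X/\epsilon$ is affine in $x$ and equals $-Y^\dagger Y$ at $x=0$. Hence $q_{X/\epsilon}(z)-n/(1+z)$ is analytic in a fixed complex disc around $x=0$. By (10), it is uniformly $O((1+z)^{-2})$ there for $z\ge0$. We may thus average (12) and compare coefficients, which gives
$$
M_m=m\int_0^\infty q^{(2m)}(z)\,dz-\frac{N_0}2. \tag{23}
$$

To evaluate this integral, assume that the $\Gamma_c$ are distinct and less than $1$. Let $\mathcal R$ denote the ring of polynomials in the entries of $\bar S$ and $\bar S^\dagger$ with coefficients in $\mathbb Q(\Gamma_1,\dots,\Gamma_n)$.

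By Lemma 2, (22) is the function (16) built from $A/\epsilon$ and $B/\epsilon$. Both matrices equal $-\frac12$ at $x=0$, where
$$
\det L=\prod_c\frac{\Gamma_c}4\big(\Delta_c(z)-w^2\big),\qquad \Delta_c(z)=z^2+2g_cz+1.
$$
The coefficient of $x^k$ in $\Phi$ is a polynomial in $z,w$ over $\mathcal R$, divided by $\prod_c(\Delta_c-w^2)^{k+2}$. It decays as $w\to\infty$, and only its even part in $w$ contributes to (16).

We expand that part in partial fractions in $w^2$. Since $\Delta_c-\Delta_{c'}=2(g_c-g_{c'})z$, the coefficients are Laurent polynomials in $z$ over $\mathcal R$. On the contour $w=iz\tau$, and
$$
\frac z{4\pi}\int_{-\infty}^\infty\frac{d\tau}{(\Delta_c+z^2\tau^2)^{l+1}}=4^{-l-1}\binom{2l}l\Delta_c^{-l-1/2}.
$$
Thus $q^{(k)}$ is a finite $\mathcal R$-linear combination of terms $z^j\Delta_c^{-l-1/2}$, with $j\in\mathbb Z$ and $l\ge0$.

The standard reduction formulas express a primitive of such a term as $\sqrt{\Delta_c}$ times a rational function, plus multiples of the primitives of $\Delta_c^{-1/2}$ and $z^{-1}\Delta_c^{-1/2}$. All coefficients lie in $\mathbb Q(g_c)$, as do the Laurent coefficients of $\sqrt{\Delta_c}$ at $0$ and $\infty$. Finally,
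$$
\int_0^\Lambda\frac{dz}{\sqrt{\Delta_c}}=\int_{1/\Lambda}^\infty\frac{dz}{z\sqrt{\Delta_c}}=\log\Lambda+\log\Gamma_c+o(1).
$$
The divergent terms cancel in the total, because (23) converges. This proves our second result.

**Theorem 2.** *In the setting of Theorem 1, formula (23) holds for every integer $m\ge1$. If the $\Gamma_c$ are distinct and less than $1$, then*
$$
M_m=R_{m,0}+\sum_{c=1}^nR_{m,c}\log\Gamma_c, \tag{24}
$$
*where the $R_{m,c}\in\mathcal R$ are produced by the finite procedure above.*

Since $M_m$ is continuous in $\bar S$, the remaining cases are limits of (24).

## 4. An algebraic expression for the density with tunnel barriers

Suppose now that $\bar S=\operatorname{diag}(\sqrt{1-\Gamma_c})$, with arbitrary $\Gamma_c\in(0,1]$. Any $\bar S$ that does not connect different leads can be brought to this form by singular value decompositions within the leads, and these do not change the $\lambda_i$.

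Let $\epsilon=\sqrt\lambda\in(0,1)$. Put $(\epsilon_c,d_c)=(\epsilon,1)$ in the first lead, $(\epsilon,-1)$ in the second, and $(1+\epsilon,0)$ in the other channels. The matrix (19) splits into $2\times2$ blocks, and
$$
\det L_\epsilon=\prod_c\frac{\Gamma_c}4\big[s_c(z)^2-(w-d_c)^2\big],\qquad s_c(z)=\sqrt{z^2+2g_c\epsilon_cz+\epsilon_c^2}.
$$
The zeros of $s_c^2$ are negative. The branch $s_c\sim z$ is therefore analytic near the closed right half-plane, where $\operatorname{Im}s_c$ has the sign of $\operatorname{Im}z$.

For imaginary $z$, the contour in (16) is the real $w$-axis. Closing it gives
$$
q_\epsilon(z)=\frac12\sum\operatorname*{Res}_{w=d_c-s_c(z)}\Phi, \tag{25}
$$
where the sum runs over distinct poles.

The right side of (25) continues meromorphically to the closed right half-plane and to a neighbourhood of infinity. It can be singular at a finite $z$ only if an included pole meets an excluded one, since otherwise it is locally an integral over a fixed contour. The condition for this is
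$$
s_c(z)+s_{c'}(z)=d_c-d_{c'}.
$$

Taking imaginary parts shows that $z$ must be real. On $[0,\infty)$ the function $s_c$ increases from $\epsilon_c$ to infinity. So there is a solution only when $c$ is in the first lead and $c'$ in the second, and it is then unique and positive.

At that solution, $s_c^2-s_{c'}^2=2\epsilon z(g_c-g_{c'})$ gives $s_c=1+\epsilon z(g_c-g_{c'})/2$. Squaring leads to a quadratic equation. Any other positive root of it satisfies $|s_c-s_{c'}|=2$ and is therefore larger. The root we need is thus
$$
z_{cc'}=\frac{1-\lambda}{\frac12(g_c+g_{c'})\sqrt\lambda+\sqrt{1+(g_cg_{c'}-1)\lambda+\frac14(g_c-g_{c'})^2\lambda^2}}. \tag{26}
$$

By (10) and Lemma 2, the function (25) equals $n/z+O(z^{-2})$ along the imaginary axis. As it is meromorphic at infinity, the same holds in every direction. We may therefore close the contour of (20) to the right, and the large semicircle accounts for the term $n/2$.

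**Theorem 3.** *Let $S$ have the law (4) with $\bar S=\operatorname{diag}(\sqrt{1-\Gamma_c})$, for any $\Gamma_c\in(0,1]$ and any $n\ge N_1+N_2$. For $0<\lambda<1$,*
$$
\mathcal N(\lambda)=\sum_{z_*}\operatorname*{Res}_{z=z_*}q_{\sqrt\lambda}(z). \tag{27}
$$
*Here $q_{\sqrt\lambda}$ is given by (25), and $z_*$ runs over the at most $N_1N_2$ distinct numbers (26). In particular, $\mathcal N$ and $\rho$ are algebraic functions of $\lambda$.*

As an example, take $N_0=0$ and all $g_c=g$, and put $D=1+(g^2-1)\lambda$. All $s_c$ equal one function $s$, and (25) is a polynomial in $z$, $\epsilon$, $s^{\pm1}$ and $(s\pm1)^{-1}$. The only pole is at $s=1$. Substituting $z=\sqrt{s^2+D-1}-g\epsilon$ shows that $\mathcal N$ is a polynomial in $\sqrt\lambda$ and $D^{\pm1/2}$.

For $m>0$, the moment $M_m=m\int_0^1\lambda^{m-1}\mathcal N\,d\lambda$ is then a finite linear combination of terms
$$
\frac{m}{m+k/2}\;{}_2F_1\Big(\frac l2,\,m+\frac k2;\,m+\frac k2+1;\,1-g^2\Big),\qquad k,l\in\mathbb Z,\quad k\ge0.
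$$
The sum extends to $m>-\mu-1$ by analytic continuation. For ideal leads $g=1$, every ${}_2F_1$ equals $1$, and $M_m$ becomes rational in $m$, as in (3).

## 5. Conclusions

For $\beta=2$ we have obtained the transmission eigenvalue density and all its finite real moments under the general Poisson kernel, at any finite channel numbers. Positive integer moments are elementary for every $\bar S$, and the density is algebraic when $\bar S$ does not connect different leads. For general $\bar S$ and non-integer $m$, the result is the double integral (21), which we have not reduced to a finite sum. Higher-order correlation functions and the classes $\beta=1,4$ are not treated here.

## Appendix A. Averages of characteristic polynomials

We prove (17). Put $d=n-1$ and define a linear map $\mathcal C$ on polynomials by
$$
\mathcal C[u^kv^l]=\frac{k!\,l!}{d!}\,\frac{y^{k+l-d}}{(k+l-d)!},
$$
with value $0$ if $k+l<d$. Let $V'$ be the $2d\times d$ matrix formed by stacking two independent Haar matrices $U_1',U_2'\in U(d)$. For any $2d\times2d$ matrix $Q$,
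$$
\mathbb E\det(y-V'^\dagger QV')=\mathcal C\big[\det(\operatorname{diag}(u,v)-Q)\big]. \tag{28}
$$
For block-diagonal $Q$ this is the finite free convolution formula of [17].

To prove (28) in general, expand the coefficients on the left by the Cauchy–Binet formula in minors of $Q$ and of $V'V'^\dagger$. Non-principal minors of $V'V'^\dagger$ have mean zero, because the rows of $V'$ can be multiplied by arbitrary phases without changing its law.

A principal minor is the Gram determinant of $b_1$ rows of $U_1'$ and $b_2$ rows of $U_2'$. By invariance, the first $b_1$ rows may be taken to be coordinate vectors. The determinant is then a sum of $\binom{d-b_1}{b_2}$ squared moduli of minors of $U_2'$, each with mean $\binom d{b_2}^{-1}$. Its mean is therefore
$$
\frac{(d-b_1)!\,(d-b_2)!}{d!\,(d-b_1-b_2)!}.
$$
With $k=d-b_1$ and $l=d-b_2$, this proves (28).

Now condition on $\xi$. After a block-diagonal unitary change of basis, which commutes with $J$ and $\operatorname{diag}(u,v)$, we have $U_i=1\oplus U_i'$. Listing the directions $\xi_1,\xi_2$ first, write
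$$
H=\begin{pmatrix}H_0&b^\dagger\\ b&H'\end{pmatrix},\qquad X=\begin{pmatrix}h&a^\dagger V'\\V'^\dagger a&V'^\dagger H'V'\end{pmatrix},\qquad a=b\begin{pmatrix}1\\1\end{pmatrix}.
$$
Here $H_0$ is $2\times2$, and $h$ is the sum of its entries. Put $L'=\operatorname{diag}(u,v)-H'$, $p=\det L'$ and $p_1=a^\dagger\operatorname{adj}(L')a$. Applying (28) to $Q=H'$ and to $Q=H'+aa^\dagger/(y-h)$ gives
$$
\mathbb E[\operatorname{adj}(y-X)_{11}\mid\xi]=\mathcal C[p],\qquad \mathbb E[\chi(y)\mid\xi]=(y-h)\,\mathcal C[p]-\mathcal C[p_1].
$$

The upper left $2\times2$ block of $\operatorname{adj}L$ is $p\operatorname{adj}\Sigma$, where $\Sigma=\operatorname{diag}(u,v)-H_0-b^\dagger L'^{-1}b$. The number $(1,-1)\operatorname{adj}(\Sigma)(1,-1)^T$ is the sum of the entries of $\Sigma$. Hence
$$
p_2:=\xi^\dagger J\operatorname{adj}(L)J\xi=(u+v-h)p-p_1,
$$
and so
$$
\mathbb E[\chi(y)\mid\xi]=\mathcal C[p_2]+y\,\mathcal C[p]-\mathcal C[(u+v)p].
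$$

For a monomial $f=u^kv^l$,
$$
\partial_y\big(y\,\mathcal C[f]\big)=(k+l-d+1)\,\mathcal C[f],\qquad \partial_y\,\mathcal C[(u+v)f]=(k+l+2)\,\mathcal C[f].
$$
The difference is $-n\,\mathcal C[f]$. Thus $\mathbb E[\chi'(y)\mid\xi]=\partial_y\mathcal C[p_2]-n\,\mathcal C[p]$, that is, $\mathbb E[\psi(y)\mid\xi]=\partial_y\mathcal C[p_2]$. The coefficient of $y^j$ is (17).

## Appendix B. The single-channel case and the ideal limit

As a check, take $n=2$ and $N_1=N_2=1$, with equal barriers $\Gamma$. Put $s^2=z^2+2g\epsilon z+\epsilon^2$ and $P_\pm=s^2-(w\mp1)^2$. In terms of Pauli matrices, $\operatorname{diag}(u,v)-H$ has the two blocks
$$
\tfrac12\big[z+g\epsilon+(w\mp1)\sigma_3+\epsilon\sqrt{g^2-1}\,\sigma_1\big],
$$
and $\Xi=\sigma_3$ in each.

By the beta integral, (14) replaces a monomial $z^aw^b$ of the adjugate by $\max(a+b-1,0)\,z^{a+b}/(b+1)$ for even $b$, and by $0$ for odd $b$. This gives
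$$
\Phi=\frac8{P_+P_-}\sum_\pm\frac{k(z)\mp\frac43z^2w}{P_\pm},\qquad k(z)=\frac{z^2}3\big(4z^2+12g\epsilon z+6g^2\epsilon^2+2\epsilon^2+4\big).
$$
From (25),
$$
q_\epsilon(z)=\frac{k(z)}{s(s^2-1)^2}+\frac{k(z)-\frac43z^2}{2s^3(s^2-1)}.
$$
The pole is at $z_*=\sqrt D-g\epsilon$, with $D=1+(g^2-1)\lambda$. Using $z_*(z_*+2g\epsilon)=1-\lambda$, we find from (27) that
$$
\mathcal N(\lambda)=\frac{k'(z_*)}{4D}-\frac{k(z_*)}{4D^{3/2}}-\frac{z_*^2}{3\sqrt D}=\frac{(1-\lambda)(1+D)}{2D^{3/2}}.
$$

For $\Gamma\to0$ with $\lambda/\Gamma^2$ fixed, this gives $\rho\simeq4\Gamma(\Gamma^2+\lambda)(\Gamma^2+4\lambda)^{-5/2}$, the known tunnelling law [10]. For $\Gamma=1$ it gives $\rho=1$ and $M_m=1/(m+1)$, in agreement with (3).
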